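# Minimax Rank-1 Matrix Factorization at Every Perturbation Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a rank-one matrix from an arbitrary connected pattern of adversarially perturbed entries. Hendrickx, Olshevsky and Saligrama found the minimax error as the perturbation tends to zero, but their upper bound grows exponentially with the perturbation. We determine the local minimax error at every perturbation size. Given only an upper bound on that size, a polynomial-time algorithm attains this error up to an absolute constant, which tends to one for small perturbations. The algorithm needs no bounds on the entries, and the perturbation may change their signs. For positive matrices, a nearly linear time variant attains the earlier spectral bound, up to an absolute constant, without its exponential factor. When bounds on the entries are known instead, a single convex program is minimax up to an absolute constant for all perturbation sizes at once.

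## 1 Introduction

Let $A=xy^T\in\mathbb R^{m\times n}$. We observe $B_{ij}=A_{ij}+\Delta_{ij}$ for $(i,j)$ in a fixed set $\Omega$, and we want to estimate $A$ in Frobenius norm. Both $B$ and $\Delta$ are set to zero outside $\Omega$. Nothing in the model is random.

Let $G$ be the bipartite graph with edge set $\Omega$ on $V=I_x\cup I_y$, the disjoint union of the rows and the columns, and put $N=m+n$. As in [1], *we assume throughout that $G$ is connected and that $A$ has no zero entry*, so that $A$ is identifiable.

Three questions are raised in [1]: what error is unavoidable for a given $\|\Delta\|_F$, which algorithm attains it, and how it depends on $\Omega$. They are answered there as $\|\Delta\|_F\to0$. We answer them, up to absolute constants, for all sizes.

For a matrix $Y$, define two weighted Laplacians through their quadratic forms on $\mathbb R^V$:
$$K_Y(z)=\sum_{i\in I_x,\,j\in I_y}Y_{ij}^2(z_i-z_j)^2,\qquad L_Y(z)=\sum_{(i,j)\in\Omega}Y_{ij}^2(z_i-z_j)^2 .$$
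Let $\lambda_A=\lambda_{\max}(K_AL_A^\dagger)$. When no revealed entry vanishes, let $\lambda_B=\lambda_{\max}(K_AL_B^\dagger)$. Let $R_Y$ be the largest effective resistance in $G$ with conductances $Y_{ij}^2$, and let $\lambda_2(L)$ be the spectral gap of the unweighted Laplacian of $G$.

The letter $C$ denotes absolute constants. Running times count real arithmetic operations, including exponentials and logarithms.

## 2 Related Work

The closest work is that of Hendrickx, Olshevsky and Saligrama [1]. Their main theorem assumes that $A$ is positive and that $0<B_{ij}\le cA_{ij}$ on $\Omega$ for some $c>1$. It shows that weighted least squares in logarithmic coordinates satisfies
$$\|\hat A-A\|_F\le c\,\sqrt{\lambda_B}\,\|\Delta\|_F\,\exp\big(c\sqrt{R_B}\,\|\Delta\|_F\big).\tag{1}$$
They match (1) from below as $\|\Delta\|_F\to0$. They also prove that exponential growth is unavoidable for *consistent* algorithms, which return an exact rank-one completion whenever there is one. When bounds on the entries are known, they obtain a polynomial error bound by a Markov chain method, without a matching lower bound.

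Cosse and Demanet [2] assume a known bound on the perturbation, as our first algorithm does. Their semidefinite relaxation recovers a matrix of moments of $(x,y)$ with relative error $C_0N^{7/2}\|\Delta\|_F$, where $C_0$ depends on the entries of $A$.

Other work on fixed patterns treats different noise models or losses. Király and Theran [3] and Chen, Xi and Yu [4] study single entries under random noise. Foucart et al. [5] bound a weighted error adapted to the pattern. Ma and Olshevsky [6] consider sparse corruptions.

Several of our ingredients are classical. Our data-fitting term is a Kullback–Leibler divergence, familiar from rank-one fitting with missing data [7] and from matrix scaling [8]. Signs are found with the Goemans–Williamson relaxation [9]. Lower bounds through a modulus of continuity are standard in optimal recovery [10]. The idea of seeking an estimate that is itself stable appears in robust statistics [11], and truncating a function at its quantiles is borrowed from proofs of Cheeger's inequality.

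### 2.1 Our contributions

The quantity that governs the problem is
$$\omega_A(\delta)=\max\big\{K_A(z)^{1/2}:\ z\in[0,1]^V,\ L_A(z)\le\delta^2\big\}.\tag{2}$$
Without the constraint $z\in[0,1]^V$ it would equal $\sqrt{\lambda_A}\,\delta$.

*Our first contribution is a polynomial-time algorithm with error at most $C\omega_A(\delta)$, given any $\delta\ge\|\Delta\|_F$.* This removes from (1) the exponential, the factor $c$, and the sign assumptions. The main new step is a convex penalty that keeps the estimate about as well conditioned as the unknown matrix.

*Our second contribution is a matching lower bound around every matrix, for every pattern and every $\delta$.* The ratio of the two bounds is $1+O(\min\{1,\delta\sqrt{R_A}\})$. We also show that the upper bound cannot be attained without knowing $\delta$.

*Our third contribution is an estimator that is minimax up to an absolute constant when bounds on the entries replace knowledge of $\delta$.* The constant depends neither on those bounds nor on the graph.

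## 3 The first algorithm: penalizing the sensitivity

We start with the motivation. After dividing the data by $\delta$, we may take $\delta=1$. Every positive rank-one matrix has the form $X(u)_{ij}=e^{u_i-u_j}$ with $u\in\mathbb R^V$. We fit the magnitudes of the entries with the convex function
$$F(u)=\sum_{(i,j)\in\Omega}\Big(\tfrac12e^{2(u_i-u_j)}-B_{ij}^2(u_i-u_j)\Big).$$
At a minimizer of $F$, the revealed part of $X(u)$ has the same row and column norms as $B$.

A good fit can still be exponentially far from $A$. We will see that this happens only if the fit is itself very sensitive to perturbations. We measure the sensitivity of a candidate $Y$ by a semidefinite version of (2) that can be computed from the data:
$$\Phi(Y)=\max\big\{K_Y(v):\ v_k\in\mathbb R^N,\ \|v_k\|\le1\ (k\in V),\ L_B(v)\le1\big\}.$$
Here $K_Y(v)$ and $L_B(v)$ are defined with $\|v_i-v_j\|^2$ in place of $(z_i-z_j)^2$. With $\Lambda=1100$, our objective is
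$$J(u)=F(u)+\Lambda\log\big(1+\Phi(X(u))\big).\tag{3}$$
The penalty is convex, since it is a supremum of log-sum-exp functions. It is also Lipschitz in $\|\cdot\|_\infty$, which limits the bias it causes.

**Algorithm 1** (Sensitivity-Penalized Fit)

1. **Input:** $B$, $\Omega$ and $\delta>0$. Replace $B$ by $B/\delta$. If $\|B\|_F\le2$, return $0$.
2. Find $u$ minimizing $J(u)+\|u\|_\infty$ to additive accuracy $\|B\|_F^{-2}$.
3. Find unit vectors $v_k$ minimizing $\sum_\Omega B_{ij}^2\|v_i-\operatorname{sgn}(B_{ij})v_j\|^2$ to additive accuracy $1$. (We set $\operatorname{sgn}0=1$.)
4. Set $\tilde A_{ij}=X(u)_{ij}\operatorname{sgn}\langle v_i,v_j\rangle$. Return $\delta$ times a best rank-one approximation of $\tilde A$.

**Computational Efficiency.** Steps 2 and 3 are convex programs. Appendix A shows that they can be solved in time polynomial in $N$ and $\log(2+\|B\|_F/\delta)$. Replacing $\Phi$ by a smoothed largest eigenvalue gives the faster method of Theorem 2.

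### 3.1 Accuracy Results

**Theorem 1.** *Let $\delta>0$, let $\|\Delta\|_F\le\delta$, and put $\epsilon=\min\{1,\delta\sqrt{R_A}\}$. Algorithm 1 returns a matrix of rank at most one such that*
$$\|\hat A-A\|_F\le(1+C\epsilon)\,\omega_A(\delta).$$

The entries of $A$ may have either sign. The perturbation may erase them, reverse them, or enlarge them by any factor. The following consequence can be compared directly with (1).

**Corollary 1.** *Under the same assumptions, with $\kappa=\max|A_{ij}|/\min|A_{ij}|$,*
$$\|\hat A-A\|_F\le(1+C\epsilon)\sqrt{\lambda_A}\,\delta\le C\kappa\sqrt{N/\lambda_2(L)}\;\delta .$$
*If no revealed entry vanishes, then also $\|\hat A-A\|_F\le C\sqrt{\lambda_B}\,\delta$.*

For positive matrices, which is the setting of (1), the last bound can be attained quickly.

**Theorem 2.** *Let $A$ be positive and $\|\Delta\|_F\le\delta$. Suppose we are given $\delta$ and a number $D\ge1+\log N$ such that all $A_{ij}/\delta$ and all revealed $|B_{ij}|/\delta$ lie in $[e^{-D},e^D]$. A randomized algorithm running in time $|\Omega|D^{O(1)}$ returns, with high probability, the factors of a rank-one matrix such that*
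$$\|\hat A-A\|_F\le C\sqrt{\lambda_B}\,\delta .$$

The error bound does not involve $D$. The running time is nearly linear when the ratios above are polynomially bounded from both sides.

## 4 Lower bounds

Fix $A$ and $\delta$, and let $\epsilon$ be as in Theorem 1. Let $\mathcal N$ be the set of rank-one matrices $A'$ with $(1+\epsilon)^{-1}\le A'_{ij}/A_{ij}\le1+\epsilon$ for all $i,j$. Let $\mathcal E_{\mathcal N}(\delta)$ be the smallest worst-case error achievable over true matrices in $\mathcal N$ and perturbations of norm at most $\delta$. The competing algorithms may know $A$ and $\delta$. For randomized algorithms we use the expected error.

**Theorem 3.** *For every $A$, $\Omega$ and $\delta>0$,*
$$\frac{\log(1+\epsilon)}{\epsilon}\,\omega_A(\delta)\le\mathcal E_{\mathcal N}(\delta)\le(1+C\epsilon)\,\omega_A(\delta).$$
*Algorithm 1 attains the upper bound without knowing $A$.*

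The left factor is at least $\log2$, and both factors tend to one as $\epsilon\to0$. Thus *$\omega_A(\delta)$ is the local minimax error at every perturbation size*, up to an absolute constant.

The exponential lower bound of [1] does not apply to Algorithm 1, because that algorithm is not consistent. Attaching the path example of [1] to a complete block shows how large the difference can be.

**Theorem 4.** *Let $1\le\ell\le n$, and let $A$ be the all-ones square matrix of order $n+\ell$. There are $\Omega$ and $\Delta$ with $\|\Delta\|_F=1$ such that:*

*(a) every consistent algorithm has error at least $2^{\sqrt\ell}-1$;*

*(b) $\omega_A(1)\le2\sqrt{n\ell}$, whereas $\sqrt{\lambda_A}\ge\ell\sqrt n$.*

Take $\ell\approx\sqrt n$. Algorithm 1 then has relative error $O(n^{-1/4})$, while weighted log-least squares has relative error $\exp(\Omega(n^{1/4}))$. In this example even the bound $\sqrt{\lambda_A}\,\delta$ is of the order of $\|A\|_F$ or larger.

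Theorem 4 also shows that the input $\delta$ is necessary. An algorithm that ignored $\delta$ and satisfied Theorem 1 for all $\delta\ge\|\Delta\|_F$ would be consistent, since $\omega_A(\delta)\to0$ as $\delta\to0$. Parts (a) and (b) would then contradict each other for large $\ell=n$.

## 5 The second algorithm: fitting within known bounds

We now take the setting of the second algorithm of [1]. The perturbation size is unknown, but $A$ belongs to the known class $\mathcal A$ of rank-one matrices with entries in $[\underline\alpha,\bar\alpha]$, where $\underline\alpha>0$. Define $\mathcal E_{\mathcal A}(\delta)$ as above, with $\mathcal A$ in place of $\mathcal N$.

### 5.1 Algorithm Description

The bounds take over the role of the penalty. What remains is a smooth convex program with linear constraints.

**Algorithm 2** (Constrained Fit)

1. Minimize $F(u)$ subject to $\log\underline\alpha\le u_i-u_j\le\log\bar\alpha$ for all $i\in I_x$, $j\in I_y$.
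2. Return $\hat A=X(u)$.

### 5.2 Accuracy Results

**Theorem 5.** *For every $A\in\mathcal A$ and every $\Delta$, Algorithm 2 satisfies*
$$\|\hat A-A\|_F\le C\,\mathcal E_{\mathcal A}(\|\Delta\|_F).$$

**Corollary 2.** *With $\kappa=\bar\alpha/\underline\alpha$, we have $\|\hat A-A\|_F\le C\kappa\sqrt{N/\lambda_2(L)}\,\|\Delta\|_F$.*

Corollary 2 of [1] bounds the sum of the absolute errors by $CN^{5/2}\kappa^{7/2}\log(\kappa N)\|\Delta\|_F/\lambda_2(L)$. In that norm our bound is $CN^{3/2}\kappa\|\Delta\|_F/\sqrt{\lambda_2(L)}$. Since $\lambda_2(L)\le N$, the gain is at least of order $\kappa^{5/2}\sqrt N$.

## 6 Conclusions

The local minimax error of rank-one completion is given by the box-constrained Laplacian problem (2), and convex optimization attains it at every perturbation size. Outside the small-perturbation regime our constants are large. We have not optimized them or tested the algorithms numerically. We leave open whether $\omega_A(\delta)$ itself, rather than the spectral bound, can be attained in nearly linear time.

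## References

[1] J. M. Hendrickx, A. Olshevsky and V. Saligrama. Minimax rank-1 matrix factorization. *AISTATS*, 2020.

[2] A. Cosse and L. Demanet. Stable rank one matrix completion is solved by two rounds of semidefinite programming relaxation. arXiv:1801.00368.

[3] F. J. Király and L. Theran. Obtaining error-minimizing estimates and universal entry-wise error bounds for low-rank matrix completion. arXiv:1302.5337.

[4] Y. Chen, X. Xi and C. L. Yu. Entry-specific matrix estimation under arbitrary sampling patterns through the lens of network flows. arXiv:2409.03980.

[5] S. Foucart, D. Needell, R. Pathak, Y. Plan and M. Wootters. Weighted matrix completion from non-random, non-uniform sampling patterns. arXiv:1910.13986.

[6] Q. Ma and A. Olshevsky. Adversarial crowdsourcing through robust rank-one matrix completion. arXiv:2010.12181.

[7] K. Ghalamkari and M. Sugiyama. Fast rank-1 NMF for missing data with KL divergence. arXiv:2110.12595.

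[8] M. B. Cohen, A. Mądry, D. Tsipras and A. Vladu. Matrix scaling and balancing via box constrained Newton's method and interior point methods. *FOCS*, 2017. arXiv:1704.02310.

[9] M. X. Goemans and D. P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM*, 1995.

[10] D. L. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.*, 1994.

[11] J. Steinhardt, M. Charikar and G. Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. *ITCS*, 2018.

[12] A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NIPS*, 2007.

[13] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[14] D. A. Spielman and S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM J. Matrix Anal. Appl.*, 2014.

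[15] D. A. Spielman and N. Srivastava. Graph sparsification by effective resistances. *SIAM J. Comput.*, 2011.

# Supplementary Material

## A Proof of Theorem 1 and Corollary 1

**High-level idea.** We compare the estimate with matrices obtained by moving it a bounded logarithmic distance toward the truth. Such a move increases $F$ by at most a constant (Lemma A.1). The squared entries of a rank-one matrix form a product measure, so one such move captures a constant fraction of the error (Lemma A.2). If the estimate were much more sensitive than $A$, this move would lower the penalty by more than it costs.

Write $a=|A|=X(u^*)$, with the absolute value taken entrywise. For a candidate $u$, put
$$X=X(u),\qquad h=u-u^*,\qquad h_{ij}=h_i-h_j=\log(X_{ij}/a_{ij}),\qquad \mu_{ij}=\max(a_{ij},X_{ij}).$$

A *ramp* is a nondecreasing 1-Lipschitz function $g:\mathbb R\to\mathbb R$ with $g(0)=0$ and $\sup g-\inf g\le1$. Given a ramp, set $u'=u-g(h)$ and $d_{ij}=g(h_i)-g(h_j)$. Then $|d_{ij}|\le1$, and $d_{ij}$ lies between $0$ and $h_{ij}$. Hence $X'_{ij}:=X(u')_{ij}=X_{ij}e^{-d_{ij}}$ lies between $a_{ij}$ and $X_{ij}$.

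For a pseudometric $\rho$ on $V$, write $K_Y(\rho)=\sum_{i,j}Y_{ij}^2\rho(i,j)^2$. We use three elementary facts, in which $v$ is a family of scalars or vectors:
$$\|v_k-v_l\|^2\le R_A\,L_A(v),\tag{4}$$
$$\big|L_A(v)^{1/2}-L_B(v)^{1/2}\big|\le\delta\max_{k,l}\|v_k-v_l\|,\tag{5}$$
$$K_A(z)\le\omega_A(\delta)^2\max\{1,L_A(z)/\delta^2\}\quad\text{for }z\in[0,1]^V.\tag{6}$$
They follow, respectively, from the variational definition of resistance, the triangle inequality, and rescaling $z$.

**Lemma A.1.** *For every $u$ and every ramp,*
$$F(u)-F(u')\ge\frac18\sum_\Omega\mu_{ij}^2d_{ij}^2-9\|\Delta\|_F^2 .$$

*Proof.* Fix a revealed entry and drop its indices. Its contribution to the left side is
$$\Big[\tfrac12X^2(1-e^{-2d})-a^2d\Big]+(a^2-B^2)d .$$
By Lemma E.1 the bracket is at least $\mu^2d^2/4$. Also,
$$|a^2-B^2|\,|d|\le2\mu|d||\Delta|+\Delta^2\le\mu^2d^2/8+9\Delta^2 .$$
Sum over $\Omega$. □

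The next lemma is where the rank-one structure enters. Let $\gamma=1/68$.

**Lemma A.2.** *For every positive rank-one $Y$ and every $h\in\mathbb R^V$, there are a ramp $g_Y$ and a set $E\subseteq I_x\times I_y$ such that:*

*(a) $|g_Y(h_i)-g_Y(h_j)|\ge\gamma\min(1,|h_{ij}|)$ for $(i,j)\notin E$;*

*(b) $\sum_EY_{ij}^2\rho(i,j)^2\le\frac12K_Y(\rho)$ for every pseudometric $\rho$ on $V$.*

*Proof.* Normalize $Y$ so that $Y_{ij}^2=p_iq_j$ for probability vectors $p,q$. Let $T$ consist of the quantiles of orders $1/18,\dots,17/18$ of $h_i$ under $p$ and of $h_j$ under $q$. Then $|T|\le34$, and each component of $\mathbb R\setminus T$ has mass at most $1/18$ under both distributions.

Let $U=T+[-1,1]$, which has length at most $68$, and define the ramp $g_Y(t)=\gamma\int_0^t\mathbf 1_U$. Let $E$ consist of the pairs for which $h_i$ and $h_j$ lie in the same component of $\mathbb R\setminus T$.

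If $(i,j)\notin E$, the closed interval between $h_i$ and $h_j$ contains a point of $T$. It therefore meets $U$ in length at least $\min(1,|h_{ij}|)$. This proves (a).

For (b), put $r_i=\sum_jq_j\rho(i,j)^2$ and $c_j=\sum_ip_i\rho(i,j)^2$. Then $S:=K_Y(\rho)=\sum_ip_ir_i=\sum_jq_jc_j$. Average the inequality
$$\rho(i,j)^2\le3\big(\rho(i,j')^2+\rho(i',j')^2+\rho(i',j)^2\big)$$
over $i'\sim p$ and $j'\sim q$ to get $\rho(i,j)^2\le3(r_i+S+c_j)$. Every row of $E$ has $q$-mass at most $1/18$, and every column has $p$-mass at most $1/18$. Hence $\sum_Ep_iq_j\rho(i,j)^2\le9S/18$. □

Apply the lemma with $\rho(k,l)=\min(1,|h_k-h_l|)$. It gives $K_Y(\rho)\le2\gamma^{-2}K_Y(g_Y(h))$. Since $|X_{ij}-a_{ij}|\le\mu_{ij}\rho(i,j)$ and $\mu_{ij}^2\le a_{ij}^2+X_{ij}^2$, we obtain
$$\|X-a\|_F^2\le2\gamma^{-2}\big[K_a(g_a(h))+K_X(g_X(h))\big].\tag{7}$$

We state the central estimate for a general penalty, so that it also serves in Appendix B.

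**Proposition A.1.** *Let $\|\Delta\|_F\le1$. Let $\Psi(Y)=\sup_{\rho\in\mathcal D}K_Y(\rho)$ for a bounded family $\mathcal D$ of pseudometrics. Assume that $K_Y(z)\le\Psi(Y)$ for all $Y$ whenever $\|z\|_\infty\le1$ and $L_B(z)\le1$. Define $J$ by (3) with $\Psi$ in place of $\Phi$. Suppose that*
$$J(u)\le J(u-g(h))+2\quad\text{for every ramp }g.\tag{8}$$
*Then $L_A(g(h))\le C$ for every ramp, and $\|X-a\|_F^2\le C(1+\Psi(A))$.*

*Proof. Step 1: every ramp has bounded energy.* Since $X'\le eX$ entrywise, the penalty at $u'$ exceeds the penalty at $u$ by at most $2\Lambda$. By (8), $F(u)-F(u')\le2\Lambda+2$. Lemma A.1 then gives
$$L_A(g(h))\le\sum_\Omega\mu_{ij}^2d_{ij}^2\le16\Lambda+88 .$$
By (5), $L_B(g(h))\le C$ as well. Rescaling $g(h)$ yields
$$K_Y(g(h))\le C\,\Psi(Y)\quad\text{for all }Y\text{ and all ramps }g.\tag{9}$$

*Step 2: the estimate has bounded sensitivity.* Take $g=g_X$ and the corresponding set $E$ from Lemma A.2. There are three cases:

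- If $h_{ij}\le1$, then $X'_{ij}\le\mu_{ij}\le e\,a_{ij}$.
- If $h_{ij}>1$ and $(i,j)\in E$, then $X'_{ij}\le X_{ij}$.
- If $h_{ij}>1$ and $(i,j)\notin E$, then $X'_{ij}\le e^{-\gamma}X_{ij}$.

By Lemma A.2(b), every pseudometric therefore satisfies
$$K_{X'}(\rho)\le e^2K_A(\rho)+\tfrac12(1+e^{-2\gamma})K_X(\rho).$$
Taking suprema gives $\Psi(X')\le e^2\Psi(A)+0.986\,\Psi(X)$.

In the other direction, Lemma A.1 gives $F(u')-F(u)\le9$. So (8) implies
$$1+\Psi(X')\ge e^{-11/\Lambda}(1+\Psi(X))\ge0.99\,(1+\Psi(X)).$$
Together these inequalities give $\Psi(X)\le250e^2\,\Psi(A)+3$.

*Step 3: conclusion.* Insert (9) into (7), and use Step 2 and $\Psi(a)=\Psi(A)$. □

We next compare $\Phi$ with $\omega_A$, using random Fourier features [12].

**Lemma A.3.** *If $\|\Delta\|_F\le1$, then $\Phi(A)\le43\,\omega_A(1)^2$.*

*Proof.* Let $v$ be feasible for $\Phi$. By (5), $L_A(v)\le9$. Take a standard Gaussian vector $\xi$ and an independent uniform angle $\varphi$, and set
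$$z_k=\tfrac12\big(1+\cos(\langle\xi,v_k\rangle+\varphi)\big)\in[0,1].$$
With $t=\|v_i-v_j\|^2\le4$, we have $\mathbb E(z_i-z_j)^2=\frac14(1-e^{-t/2})\in[t/20,\,t/8]$. By (6),
$$\frac{K_A(v)}{20}\le\mathbb EK_A(z)\le\omega_A(1)^2\big(1+\mathbb EL_A(z)\big)\le\frac{17}{8}\,\omega_A(1)^2.\qquad\square$$

*Proof of Theorem 1.* By homogeneity take $\delta=1$, and write $\omega=\omega_A(1)$. Let $A_\Omega$ be the restriction of $A$ to $\Omega$. Applying (6) to the indicator of $I_x$ gives
$$\|A\|_F\le\omega\max(1,\|A_\Omega\|_F).$$
If $\|B\|_F\le2$, then $\|A_\Omega\|_F\le3$, so the output $0$ has error at most $3\omega$. Otherwise $\|A_\Omega\|_F>1$, and hence $\omega\ge1$. We now treat this second case.

*Magnitudes.* The point found in Step 2 of the algorithm satisfies (8), because $\|u'\|_\infty\le\|u\|_\infty+1$. Proposition A.1 with $\Psi=\Phi$, together with Lemma A.3, gives $\|X-a\|_F\le C\omega$.

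*Signs.* Write $A_{ij}=\sigma_i\sigma_ja_{ij}$ with $\sigma\in\{\pm1\}^V$. On an edge whose sign is revealed incorrectly, $|B_{ij}|\le|\Delta_{ij}|$. These edges therefore have total weight $\sum B_{ij}^2\le1$. The true signs give an objective value at most $4$ in Step 3, so the computed value is at most $5$.

Put $w_k=\sigma_kv_k$. The correctly signed edges contribute at most $5$ to $L_B(w)$, and the others at most $4$. Thus $w/3$ is feasible for $\Phi$, and $K_A(w)\le9\Phi(A)$. Whenever $\tilde A_{ij}$ has the wrong sign, $\|w_i-w_j\|^2\ge2$. Therefore
$$\|\tilde A-A\|_F\le\|X-a\|_F+\sqrt{2K_A(w)}\le C\omega .$$
Since $A$ has rank one, taking a best rank-one approximation at most doubles this error.

The error is thus at most $C\omega$ in both cases. This proves the theorem when $\epsilon$ exceeds any fixed positive constant.

*Small $\epsilon$.* Suppose that $\epsilon=\sqrt{R_A}$ is below a sufficiently small absolute constant. Applying (4) to the indicator of $I_x$ gives $\|A_\Omega\|_F\ge1/\epsilon$. Hence the algorithm does not return $0$, and $\|B\|_F^{-2}\le4\epsilon^2$.

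By (5), $L_A(w)\le25$. By (4), $\|w_i-w_j\|^2\le25\epsilon^2<2$ for all $i,j$. So every sign is correct, $\tilde A$ has rank one, and the final error equals $\|X-a\|_F$.

Let $H=\max h-\min h$ and $Q=L_A(h)^{1/2}$. Consider the ramp with slope one on $[\min h,\min h+1]$. Proposition A.1 and (4) give $\min(1,H)\le C\epsilon$, so $H\le C\epsilon$.

Now compare $u$ with $u-\epsilon z$, where $z=h-\min h$. This move increases the penalty by at most $2\Lambda\epsilon H$ and the norm term by at most $\epsilon H$. Thus
$$F(u)-F(u-\epsilon z)\le(2\Lambda+1)\epsilon H+4\epsilon^2\le C\epsilon^2 .$$
By convexity, the left side is at least
$$\epsilon\langle\nabla F(u-\epsilon z),z\rangle=\epsilon\sum_\Omega\big(a_{ij}^2e^{2(1-\epsilon)h_{ij}}-B_{ij}^2\big)h_{ij}\ge\epsilon\big(2(1-\epsilon)e^{-2H}Q^2-2Q-H\big).$$
The last step uses $t(e^{2(1-\epsilon)t}-1)\ge2(1-\epsilon)e^{-2H}t^2$ for $|t|\le H$, and the Cauchy–Schwarz bound $\sum_\Omega|B_{ij}^2-a_{ij}^2||h_{ij}|\le2Q+H$.

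It follows that $(1-C\epsilon)Q^2\le Q+C\epsilon$, so $Q\le1+C\epsilon$. Since $z\in[0,1]^V$, (6) gives
$$\|X-a\|_F\le e^HK_A(z)^{1/2}\le(1+C\epsilon)\,\omega.\qquad\square$$

*Running time.* Keep $\delta=1$, and put $T=N\|B\|_F$ and $W=J+\|\cdot\|_\infty$. Minimizing each summand of $F$ separately shows that $F\ge-T^{O(1)}$. Also $W(0)\le T^{O(1)}$. So $W$ has a minimizer, and there both $\|u\|_\infty$ and $\sum_\Omega X_{ij}^2$ are at most $T^{O(1)}$.

Consequently $W$ is $T^{O(1)}$-Lipschitz within distance one of that minimizer. The points that are optimal to half the required accuracy thus contain a ball of radius $T^{-O(1)}$ inside a known cube of side $T^{O(1)}$. The ellipsoid method [13] therefore needs $\operatorname{poly}(N,\log T)$ approximate evaluations of $W$ and of a subgradient.

Each evaluation is one semidefinite program. A scaled indicator of $I_x$ shows that $\Phi(X)\ge\|X\|_F^2/\|B\|_F^2$, so the required relative accuracy takes polynomial time. A nearly optimal $v$ gives the nearly tight convex minorant $\Lambda\log(1+K_{X(u)}(v))$ of the penalty, whose gradient is an approximate subgradient. Step 3 is one more semidefinite program, and Step 4 is a singular value computation.

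### A.1 Corollary 1

Dropping the box constraint in (2) gives $\omega_A(\delta)\le\sqrt{\lambda_A}\,\delta$. The unweighted complete bipartite Laplacian has largest eigenvalue $N$, so $\lambda_A\le\kappa^2N/\lambda_2(L)$. Finally, by (5), every $z$ feasible in (2) has $L_B(z)\le4\delta^2$. Hence $\omega_A(\delta)\le2\sqrt{\lambda_B}\,\delta$. □

## B Proof of Theorem 2

Take $\delta=1$, and return $0$ if $\|B\|_F\le2$. By Appendix A, the error is then at most $3\omega_A(1)\le6\sqrt{\lambda_B}$. Otherwise $1\le\omega_A(1)\le2\sqrt{\lambda_B}$.

*The objective.* Let $s$ be the smallest odd integer that is at least $\max(3,\log N)$, and define
$$M_Y=L_B^{\dagger/2}K_YL_B^{\dagger/2},\qquad\Psi(Y)=(\operatorname{tr}M_Y^s)^{1/s}.$$
Then $\lambda_{\max}(M_Y)\le\Psi(Y)\le e\,\lambda_{\max}(M_Y)$.

By duality, $\Psi(Y)$ is the supremum of $\operatorname{tr}(\Sigma M_Y)$ over $\Sigma\succeq0$ in the unit ball of the dual Schatten norm. This trace equals $K_Y(\rho)$ for $\rho(k,l)=\|\Sigma^{1/2}L_B^{\dagger/2}(e_k-e_l)\|$. Also $K_Y(z)\le\Psi(Y)L_B(z)$. So $\Psi$ meets the hypotheses of Proposition A.1.

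We minimize $W=F+P+\Theta$ to additive accuracy $1$ and return $X(u)$, where
$$P(u)=\Lambda\log(1+\Psi(X(u))),\qquad\Theta(u)=e^{-3D}\sum_k\cosh u_k .$$
The term $\Theta$ and the iteration below are adapted from [8].

*Accuracy.* Choose $u^*$ with one column coordinate equal to zero. Then $\|u^*\|_\infty\le2D$, so $\Theta(u^*)\le1$. For every ramp, $u'_k$ lies between $u_k$ and $u_k^*$, which gives $\Theta(u')\le\Theta(u)+1$. Thus (8) holds, and
$$\|X-A\|_F^2\le C(1+e\lambda_B)\le C\lambda_B .$$

*The sublevel set.* We have $F\ge-e^{O(D)}$, $P\ge0$ and $W(0)\le e^{O(D)}$. Hence $\Theta\le e^{O(D)}$ and $\|u\|_\infty=O(D)$ on $\mathcal S=\{W\le W(0)+1\}$. Let $D_1=O(D)$, with $D_1\ge1$, bound the $\ell_\infty$ diameter of $\mathcal S$.

**Lemma B.1.** *For $u\in\mathcal S$ and $0<r<1$, one can compute $\nabla W(u)$ to $\ell_1$ error $r$, with high probability, in time $|\Omega|(D/r)^{O(1)}$.*

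*Proof.* Only $\nabla P$ needs attention, and we sketch it as in [15]. Write $L_B=UU^T$ with $U$ the weighted incidence matrix, and set
$$Z=(L_B^\dagger K_X)^{(s-1)/2}L_B^\dagger U,\qquad\rho_{ij}=\|Z^T(e_i-e_j)\| .$$
Then $ZZ^T=L_B^{\dagger/2}M_X^{s-1}L_B^{\dagger/2}$. It follows that $S:=\operatorname{tr}M_X^s=\sum_{i,j}X_{ij}^2\rho_{ij}^2$ and, for a row $i$,
$$\partial_iP=2\Lambda\,\frac{S^{1/s}}{1+S^{1/s}}\cdot\frac{\sum_jX_{ij}^2\rho_{ij}^2}{S}.$$
The formula for a column is analogous, with a minus sign. Since $\|\nabla P\|_1\le4\Lambda$, it suffices to approximate every $\rho_{ij}^2$ to relative error $r/C$.

By the Johnson–Lindenstrauss lemma, multiplying $Z$ by $O(D/r^2)$ random vectors achieves this. Each product takes $O(s)$ Laplacian solves and $O(s)$ multiplications by $K_X$. Because $(X_{ij}^2)$ has rank one, a multiplication by $K_X$ costs $O(N)$. For the same reason, after expanding the squares, all the row and column sums above cost $O(N)$ per random vector.

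A Laplacian solve to relative accuracy $\eta$ costs $\tilde O(|\Omega|\log(1/\eta))$ [14]. Both $L_B$ and $K_X$ have the constants as their kernel, and their other eigenvalues lie between $e^{-O(D)}$ and $e^{O(D)}$. So $\rho_{ij}\ge e^{-O(sD)}$, and solver errors are amplified by at most $e^{O(sD)}$. Taking $\eta=re^{-CsD}$ suffices. □

*The iteration.* We use the following result [8, Definition 3.3 and Theorem 5.11], after rescaling. Let $\mathcal H$ be symmetric and diagonally dominant with nonpositive off-diagonal entries, and let $q(y)=b^Ty+y^T\mathcal Hy$. In time nearly linear in the number of nonzero entries of $\mathcal H$, one can find $y$ such that
$$\|y\|_\infty\le\chi r,\qquad q(y)\le\tfrac12\min_{\|y'\|_\infty\le r}q(y'),\qquad\text{where }1\le\chi=O(\log N).$$

Set $\beta=8\Lambda s$ and $r=1/(48\beta\chi^2D_1)$, and start from $u=0$. At each step, let $b$ be the approximate gradient from Lemma B.1, and take
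$$\mathcal H=\nabla^2(F+\Theta)(u)=2L_X+e^{-3D}\operatorname{diag}(\cosh u_k).$$
Compute $y$ as above and replace $u$ by $u+y$.

Suppose $u\in\mathcal S$. Let $u^\circ$ minimize $W$, and put $\Gamma=W(u)-W(u^\circ)$ and $y_0=r(u^\circ-u)/D_1$. The Hessian of $F+\Theta$ changes by a factor of at most two within $\ell_\infty$ distance $1/6$. Since $W$ and $P$ are convex,
$$-\frac{r\Gamma}{D_1}\ge W(u+y_0)-W(u)\ge\nabla W(u)^Ty_0+\tfrac14y_0^T\mathcal Hy_0\ge4q(y_0/4)-r^2 .$$
Lemma E.2 and $q(y)\le\frac12q(y_0/4)$ now give
$$W(u+y)-W(u)\le q(y)+\chi r^2+\beta\chi^2r^2\le-\frac{r\Gamma}{8D_1}+3\beta\chi^2r^2=-\frac r{8D_1}\Big(\Gamma-\frac12\Big).$$
The iterates therefore stay in $\mathcal S$, and the excess of $\Gamma$ over $\frac12$ contracts by the factor $1-r/(8D_1)$. Initially $\Gamma\le e^{O(D)}$, so $\Gamma\le1$ after $D^{O(1)}$ steps. Each step costs $|\Omega|D^{O(1)}$, including the amplification needed for a union bound over the randomized calls. □

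## C Proofs of the Lower Bounds

### C.1 Every perturbation size: proof of Theorem 3

We use a non-asymptotic form of the two-point argument of [1]. Let $z$ attain (2). By (4) and the box constraint, $|z_i-z_j|\le\epsilon$. Put $\theta=\log(1+\epsilon)/\epsilon$ and
$$A^\pm_{ij}=A_{ij}e^{\pm\theta(z_i-z_j)} .$$
Both matrices lie in $\mathcal N$.

By convexity, $|e^{\theta t}-1|\le e^{\theta|t|}-1\le|t|$ for $|t|\le\epsilon$. Hence $\|(A^\pm-A)_\Omega\|_F\le\delta$, and the data $A_\Omega$ are compatible with both matrices. Since $|\sinh t|\ge|t|$, we also have $\|A^+-A^-\|_F\ge2\theta\,\omega_A(\delta)$. The triangle inequality gives the lower bound.

For the upper bound, let $A'\in\mathcal N$. Comparing weights and using (6) gives $\omega_{A'}(\delta)\le(1+\epsilon)^2\omega_A(\delta)$, and also $R_{A'}\le4R_A$. Apply Theorem 1 to $A'$. □

### C.2 Consistent algorithms: proof of Theorem 4

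Reveal a complete $n\times n$ block. Starting at one of its columns $j_0$, also reveal a path $j_0,i_1,j_1,\dots,i_\ell,j_\ell$ through the remaining rows and columns. Add $\ell^{-1/2}$ to each entry $(i_t,j_{t-1})$, so that $\|\Delta\|_F=1$.

These data have a unique rank-one completion. Its $(i_\ell,j_0)$ entry is $(1+\ell^{-1/2})^\ell\ge2^{\sqrt\ell}$, which proves (a).

If $z$ is feasible in (2) with $\delta=1$, the block contributes at most $1$ to $K_A(z)$, and every other entry contributes at most $1$. Hence $\omega_A(1)^2\le1+2n\ell+\ell^2\le4n\ell$. Finally, let $z_k$ be the graph distance from $k$ to the block. Then $L_A(z)=2\ell$ and $K_A(z)\ge n\sum_{t\le2\ell}t^2\ge8n\ell^3/3$, so $\lambda_A\ge n\ell^2$. □

## D Proof of Theorem 5 and Corollary 2

We use the notation of Appendix A, with $a=A$ and $\delta=\|\Delta\|_F$. A minimizer exists because $\mathcal A$ is compact.

For every ramp, $X'$ lies entrywise between $A$ and $X$, so it belongs to $\mathcal A$. Optimality and Lemma A.1 give
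$$\sum_\Omega\mu_{ij}^2d_{ij}^2\le72\,\delta^2 .$$

Let $(Y,Y')$ be either $\big(A,(A_{ij}e^{d_{ij}/9})\big)$ or $\big(X,(X_{ij}e^{-d_{ij}/9})\big)$. In both cases $Y'$ has rank one and lies entrywise between $A$ and $X$. So $Y,Y'\in\mathcal A$, and the mean value theorem gives
$$\frac{Y_{ij}|d_{ij}|}{11}\le|Y_{ij}-Y'_{ij}|\le\frac{\mu_{ij}|d_{ij}|}{9}.$$

The upper estimate shows that $\|(Y-Y')_\Omega\|_F\le\delta$. The data $Y_\Omega$ are then compatible with both matrices, so $\|Y-Y'\|_F\le2\mathcal E_{\mathcal A}(\delta)$. The lower estimate now yields $K_Y(g(h))^{1/2}\le22\,\mathcal E_{\mathcal A}(\delta)$ for every ramp and for $Y\in\{A,X\}$. Inequality (7) proves Theorem 5.

For Corollary 2, let $Y,Y'\in\mathcal A$ be compatible with the same data, and write $\log(Y_{ij}/Y'_{ij})=z_i-z_j$. Then $\sum_\Omega(z_i-z_j)^2\le4\delta^2/\underline\alpha^2$, and
$$\|Y-Y'\|_F^2\le\bar\alpha^2\sum_{i,j}(z_i-z_j)^2\le\frac{4\kappa^2N\delta^2}{\lambda_2(L)} .$$
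Returning any compatible member of $\mathcal A$ therefore shows that $\mathcal E_{\mathcal A}(\delta)\le2\kappa\sqrt{N/\lambda_2(L)}\,\delta$. □

## E Technical Lemmas

**Lemma E.1.** *Let $a,x>0$. Let $d$ lie between $0$ and $\log(x/a)$, with $|d|\le1$. Then*
$$\tfrac12x^2(1-e^{-2d})-a^2d\ge\tfrac14\max(a,x)^2d^2 .$$

*Proof.* If $d>0$, then $a\le xe^{-d}$. The left side is at least
$$x^2\int_0^d2te^{-2t}\,dt\ge x^2d^2\int_0^12te^{-2t}\,dt=\frac{1-3e^{-2}}2\,x^2d^2 .$$
If $d<0$, then $x\le ae^{-|d|}$. The left side is at least
$$a^2\int_0^{|d|}(1-e^{-2t})\,dt\ge\frac{1-e^{-2}}2\,a^2d^2 .$$
Both constants exceed $1/4$. □

**Lemma E.2.** *The function $P$ of Appendix B satisfies*
$$P(u+y)\le P(u)+\nabla P(u)^Ty+8\Lambda s\|y\|_\infty^2 .$$

*Proof.* Differentiate along a direction of $\ell_\infty$ norm one, and write $M=M_{X(u)}$ and $S=\operatorname{tr}M^s$. The matrix $M$ is a sum of fixed positive semidefinite matrices with weights $e^{2(u_i-u_j)}$. Hence $-4M\preceq M'\preceq4M$ and $M''\preceq16M$. In particular $M'=M^{1/2}TM^{1/2}$ for some symmetric $T$ with $\|T\|\le4$.

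Hölder's inequality for Schatten norms gives
$$S''=s\operatorname{tr}(M^{s-1}M'')+s\sum_{t=1}^{s-1}\operatorname{tr}(M^tTM^{s-t}T)\le16s^2S .$$
Since $\Psi=S^{1/s}$ is a concave increasing function of $S$, we get $\Psi''\le16s\Psi$. Therefore $P''\le\Lambda\Psi''/(1+\Psi)\le16\Lambda s$, and Taylor's formula completes the proof. □
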